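# How Large a Third Term Is Needed to Accelerate Conjugate Gradient Methods with Exact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract** Kou and Dai (J Optim Theory Appl, 165, 209–224, 2015) rescaled the third term of the self-scaling memoryless BFGS direction, guided by the belief that three-term conjugate gradient methods should outperform two-term ones. We determine what a third term of a given size can gain in the worst case. Consider deterministic methods with exact line searches and directions $d_{k+1}=-g_{k+1}+\beta_kd_k-\gamma_k(g_{k+1}-g_k)$, where $\beta_k\ge0$ and $0\le\gamma_k\le\omega\min\{1,\beta_k\}$ depend arbitrarily on the past iterates, function values and gradients. Let $0\le\omega\le1/2$. On smooth uniformly convex functions with condition number $\kappa$, in unrestricted dimension, the best such method needs

$$\Theta\left(\sqrt\kappa+\frac{(1-2\omega)^2\kappa}{1+(1-2\omega)\log\kappa}\right)$$

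iterations to halve a given bound on the error, uniformly in $\omega$. The order is therefore $\kappa/\log\kappa$ for every fixed $\omega<1/2$, and it drops to the optimal $\sqrt\kappa$ at $\omega=1/2$. The bound is attained by methods that satisfy the sufficient descent condition.

**Keywords** Unconstrained optimization · Three-term conjugate gradient method · Memoryless quasi-Newton method · Iteration complexity · Lower bound

**Mathematics Subject Classification** 90C25 · 90C30 · 90C60

## 1 Introduction

The self-scaling memoryless BFGS (SSML-BFGS) method of Perry [1] and Shanno [2] adds a multiple of the gradient difference to the two terms of a conjugate gradient direction. The algorithms CG_DESCENT [3] and CGOPT [4] were derived from it by removing this third term, and they perform better. Kou and Dai [5] found this puzzling, because three-term methods had been expected to be superior. They looked for the lightest modification that would restore the advantage, and proposed to rescale the third term. This raises a quantitative question: how large must the third term be before it gives an advantage that the second term cannot supply?

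Earlier negative results treat particular formulas or prescribed parameters. Crowder and Wolfe [6] showed that the conjugate gradient method without restarts may converge only linearly. Das Gupta et al. [7] computed examples on which the Fletcher–Reeves and Polak–Ribière–Polyak (PRP) methods do no better than steepest descent. For the heavy-ball method, the accelerated rate is impossible with constant parameters [8] and with predetermined schedules [9].

On the positive side, Nesterov's method [10] needs $O(\sqrt\kappa)$ iterations to halve the error, where $\kappa$ is the condition number. The role of the gradient difference in that method was emphasized by Shi et al. [11]. Optimal rates have also been obtained with line searches from a shifted base point [12], with two line searches per iteration [13], and by switching between conjugate gradient and accelerated steps [14].

In this paper, we answer the question up to constant factors, for exact line searches on uniformly convex functions. The third coefficient is restricted to be at most $\omega$ times each of the other two, and both coefficients obey a sign condition. Otherwise they may be any deterministic functions of the past iterates, function values and gradients. A transition occurs at $\omega=1/2$. For every fixed smaller $\omega$, the best method gains only a factor $\log\kappa$ over steepest descent, as it does with no third term at all. The order $\sqrt\kappa$ is reached exactly when $1-2\omega=O(\kappa^{-1/4})$. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [15], in a dimension that grows with $\kappa$.

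Section 2 states the main theorem. Section 3 presents methods that attain the bound, and Sect. 4 proves that it cannot be improved. The last section discusses the scope of the result.

## 2 Preliminaries

Consider the minimization of $f$ over $\mathbb R^n$ from a point $x_0$. Denote the minimizer by $x^*$ and the minimum by $f^*$.

**Assumption 2.1** The function $f$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, $\kappa=L/\mu\ge2$, and $f(x_0)-f^*\le E$.

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We study the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k-\gamma_ky_k, \tag{1}$$

where $\alpha_k$ minimizes $f$ along the line. Thus

$$g_{k+1}^Td_k=0,\qquad \sigma_k:=-g_k^Td_k=y_k^Td_k. \tag{2}$$

**Definition 2.1** A method (1) belongs to $\mathcal M(\omega)$ if $\beta_k$ and $\gamma_k$ are functions of $n,\mu,L,E$ and $(x_j,f_j,g_j)_{j\le k+1}$, and

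$$\beta_k\ge0,\qquad 0\le\gamma_k\le\omega\min\{1,\beta_k\} \tag{3}$$

whenever $g_{k+1}^Ty_k\ge0$. Let $T(\kappa,\omega)$ be the least $N$ for which some method in $\mathcal M(\omega)$ guarantees $f_N-f^*\le E/2$ under Assumption 2.1, in every dimension.

By rescaling $x$ and $f$, this number depends on $\mu,L,E$ only through $\kappa$. Throughout, $0\le\omega\le1/2$ and $\eta=1-2\omega$.

**Theorem 2.1** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge2$ and $0\le\omega\le1/2$,*

$$c\left(\sqrt\kappa+\frac{\eta^2\kappa}{1+\eta\log\kappa}\right)\le T(\kappa,\omega)\le C\left(\sqrt\kappa+\frac{\eta^2\kappa}{1+\eta\log\kappa}\right).$$

*The upper bound is attained by methods that satisfy (3) and $g_k^Td_k\le-\frac12\|g_k\|^2$ at every iteration.*

Under (2), the Fletcher–Reeves, conjugate descent and Dai–Yuan parameters are positive. The PRP, Hestenes–Stiefel, Liu–Storey and Dai–Liao parameters equal $g_{k+1}^Ty_k/\|g_k\|^2$, and the directions of [1–5] reduce to the PRP direction or a truncation of it. All these methods belong to $\mathcal M(0)$, with any restart rule based on the data in Definition 2.1.

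We use two known facts. The first is the sharpness of the Chebyshev bound [16].

**Lemma 2.1** *For each $k$, there are a quadratic whose Hessian $\nabla^2f$ has its spectrum in $[\mu,L]$, and a point $x_0\ne x^*$, such that*

$$f(x)-f^*\ge C_k\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}(f_0-f^*)\quad\text{for all }x\in x_0+\operatorname{span}\{(\nabla^2f)^ig_0:0\le i<k\},$$

*where $C_k$ is the Chebyshev polynomial of degree $k$.*

This gives $T(\kappa,\omega)\ge c\sqrt\kappa$. The second fact is the interpolation theorem of Taylor et al. [17]. We include a proof because we need a nonnegative interpolant.

**Lemma 2.2** *Suppose that finitely many triples $(\bar x_k,w_k,H_k)$ satisfy $H_k\ge\|w_k\|^2/(2L_0)$ and*

$$D(j,k):=H_j-H_k+w_k^T(\bar x_k-\bar x_j)\ge\frac{\|w_j-w_k\|^2}{2L_0}\quad\text{for all }j,k. \tag{4}$$

*Then some convex $h\ge0$ with $L_0$-Lipschitz gradient satisfies $h(\bar x_k)=H_k$ and $\nabla h(\bar x_k)=w_k$ for all $k$.*

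*Proof* Put $p_k=\bar x_k-w_k/L_0$. Let $\varphi(p)$ be the maximum of $0$ and the affine functions $H_k-\|w_k\|^2/(2L_0)+w_k^T(p-p_k)$. The hypotheses say that the $j$th affine function is active at $p_j$. Hence $h(x)=\min_p\{\varphi(p)+\frac{L_0}2\|x-p\|^2\}$ has the required properties. □

We write $a\lesssim b$ for $a\le Cb$ with a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

## 3 The Three-Term Methods

Let $A$ be a large absolute constant. The implied constants in this section do not depend on $A$.

**Algorithm 3.1**

*Step 0.* Set $d_0=-g_0$, $Z_0=E/4$ and $k=0$.

*Step 1.* If $g_k=0$, stop. Otherwise compute $x_{k+1}$ by an exact line search.

*Step 2.* Choose $\beta_k$ by rule (i) or (ii) below. Set $\gamma_k=\omega\min\{1,\beta_k\}$ if $\|y_k\|\le\|g_{k+1}\|$, and $\gamma_k=0$ otherwise.

*Step 3.* Compute $d_{k+1}$ by (1) and $Z_{k+1}=\beta_k(Z_k-d_k^Ts_k)+E/4$. Increase $k$ by one and go to Step 1.

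One of the following rules is used throughout a run.

(i) Let $N=\lceil A^2(\sqrt\kappa+\eta^2\kappa)\rceil$ and $\lambda=A/(\mu N)$. Set $\beta_k=\max\{0,1-\alpha_k/\lambda\}$ if $Z_k\ge d_k^Ts_k$, and $\beta_k=0$ otherwise.

(ii) Let $\Lambda=\mu E\log\kappa/(A\eta)$. Suppose that the last start or restart was at $x_p$, and put $j=k+1-p$. Restart with $\beta_k=0$ if $\max\{\|g_{k+1}\|^2,L(f_p-f_{k+1})\}\ge j\Lambda$. Otherwise set $\beta_k=1+1/j$.

Condition (3) always holds, and $\beta_k\le2$. Put

$$G_k=\|g_k\|^2,\qquad \delta_k=G_k-G_{k-1},\qquad r_k=\|y_k\|^2+|1-\beta_k|G_k,$$

with $\delta_0=r_{-1}=0$.

**Lemma 3.1** *Algorithm 3.1 satisfies $\sigma_k\ge G_k/2$ and*

$$\|d_{k+1}\|^2-\beta_k^2\|d_k\|^2=\eta G_k+(1+\omega)\delta_{k+1}-\omega^2\delta_k+O(r_k+r_{k-1}). \tag{5}$$

*Moreover, as long as $f_k-f^*>E/2$,*

$$Z_k\le-d_k^T(x_k-x^*). \tag{6}$$

*Proof* By (2), $\sigma_{k+1}=G_{k+1}+\gamma_kg_{k+1}^Ty_k$. By Step 2, this lies between $G_{k+1}/2$ and $3G_{k+1}/2$. Also,

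$$\|d_{k+1}\|^2-\beta_k^2\|d_k\|^2=\|g_{k+1}+\gamma_ky_k\|^2-2\beta_k\gamma_k\sigma_k.$$

In both cases of Step 2, we have $(|1-\beta_k|+|\omega-\gamma_k|)(G_k+G_{k+1})\lesssim r_k$. Since $2g_{k+1}^Ty_k=\delta_{k+1}+\|y_k\|^2$, it follows that

$$\|g_{k+1}+\gamma_ky_k\|^2=G_{k+1}+\omega\delta_{k+1}+O(r_k),\qquad \beta_k\gamma_k\sigma_k=\omega G_k+\tfrac12\omega^2\delta_k+O(r_k+r_{k-1}).$$

This gives (5).

Next, put $U_k=-d_k^T(x_k-x^*)$ and $c_k=g_k^T(x_k-x^*)>E/2$. Then

$$U_{k+1}=c_{k+1}+\beta_k(U_k-d_k^Ts_k)+\gamma_k(c_{k+1}-c_k-g_k^Ts_k).$$

Since $g_k^Ts_k\le0$ and $\gamma_k\le\beta_k/2$, induction yields $Z_k\le U_k-c_k/2$. □

The terms $\delta_k$ in (5) telescope, and the leading term $\eta G_k$ vanishes at $\omega=1/2$. This is the source of the transition.

**Theorem 3.1** *Under Assumption 2.1, Algorithm 3.1(i) gives $f_k-f^*\le E/2$ within $O(\sqrt\kappa+\eta^2\kappa)$ iterations. If $\eta\log\kappa\ge1$, then Algorithm 3.1(ii) does so within $O(\kappa^{1/4}+\eta\kappa/\log\kappa)$ iterations.*

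*Proof* Let $R^2=2E/\mu$. By (2), the decrease $f_k-f_{k+1}$ is at least $\|y_k\|^2/(2L)$ and at least $\mu\|s_k\|^2/2$. Hence

$$\sum\|y_k\|^2\le2LE,\qquad\sum\|s_k\|^2\le R^2,\qquad G_k\le2LE,\qquad\|x_k-x^*\|\le R. \tag{7}$$

If $d_k=-g_k$, then also $G_k\le\|y_k\|^2$.

*Case (i).* Suppose that $f_N-f^*>E/2$. The choice of $N$ and $\lambda$ gives $\lambda^2LE\le R^2$ and $\eta^2\lambda^2NLE\le R^2$.

If $\beta_k=0$, then $r_k\lesssim\|y_k\|^2+\|y_{k+1}\|^2$. Otherwise $(1-\beta_k)G_k=\alpha_kG_k/\lambda\le2y_k^Ts_k/\lambda$. Therefore $\lambda^2\sum r_k\lesssim R^2$.

Put $M=\lambda\max_{k\le N}\|d_k\|$. From $G_k\le2\|y_k\|\|d_k\|$ and (7), we get $\eta\lambda^2\sum_{k<N}G_k\lesssim MR$. Summing (5) over initial segments now gives

$$M^2+\lambda^2\sum_{k<N}(1-\beta_k^2)\|d_k\|^2\lesssim R^2+MR,$$

so the left-hand side is $O(R^2)$.

Rule (i) keeps $Z_k$ positive. In both of its cases,

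$$Z_{k+1}\ge Z_k-\frac{\alpha_k}\lambda Z_k-\lambda(1-\beta_k^2)\|d_k\|^2+\frac E4 .$$

We multiply by $\lambda$, sum, and use (6), obtaining

$$\frac{AR^2}8=\frac{N\lambda E}4\le MR-\sum_{k<N}s_k^T(x_k-x^*)+O(R^2).$$

Since $-2s_k^T(x_k-x^*)=\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2+\|s_k\|^2$, the right-hand side is $O(R^2)$. This is impossible for large $A$.

*Case (ii).* We claim that, while the error exceeds $E/2$, consecutive restarts are at most $J=\lceil\kappa^{1/4}\rceil$ iterations apart. Suppose not, and number the iterations from the last restart. For $j\le J$, we then have $G_j\le2(j+1)\Lambda$ and $\sum_{i<j}\|y_i\|^2\le2j\Lambda$.

Put $\lambda_j=1/(j+1)$, so that $\beta_j=\lambda_j/\lambda_{j+1}=1+\lambda_j$. Multiplying (5) by $\lambda_{k+1}^2$ and summing by parts gives

$$\|\lambda_jd_j\|^2\lesssim\Lambda(1+\eta\log J)\lesssim\mu E\log^2\kappa/A\qquad(j\le J).$$

Furthermore, $\sum_{j<J}\|s_j\|\le J\sqrt{2\Lambda/(\mu L)}\lesssim R$. The recurrence for $Z_j$ and (6) imply

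$$\frac E4\log J\le\lambda_JZ_J+\sum_{j<J}\lambda_jd_j^Ts_j\lesssim\frac{E\log\kappa}{\sqrt A},$$

which is false for large $A$. This proves the claim.

A completed cycle of length $j$ produces a decrease of at least $j\Lambda/(2L)$, either within the cycle or at the next step. The total length of the completed cycles is thus at most $4LE/\Lambda=4A\eta\kappa/\log\kappa$. □

Using rule (i) when $\eta\log\kappa<1$ and rule (ii) otherwise proves the upper bound in Theorem 2.1.

## 4 Lower Bound Analysis

We now fix $\eta>0$ and a method in $\mathcal M(\omega)$. We answer its iterations one at a time, and show at the end that the answers come from a single function.

The function is a long valley. Its transverse gradient is large and keeps turning into new dimensions. Progress along the valley enlarges this gradient, which prevents the search direction from aligning with the valley.

### 4.1 Properties of the Search Directions

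Define

$$\theta_k=\frac{\|g_k\|}{\|d_k\|},\qquad\tau_k=\sum_{i<k}\theta_i,\qquad V_k=\|d_k\|-\frac{\omega\sigma_k}{\|d_k\|}.$$

**Lemma 4.1** *Suppose that (2), (3), $g_{k+1}^Ty_k\ge0$ and $0<\|g_k\|\le2\|g_{k+1}\|$ hold at the iterations considered. Then $\|g_k\|^2\le\sigma_k\le\min\{\|d_k\|^2,3\|g_k\|^2\}$, so that $\theta_k\le1$ and $\|d_k\|/2\le V_k\le\|d_k\|$. Moreover,*

$$V_{k+1}^2\ge\beta_k^2V_k^2+\eta\|g_{k+1}\|^2. \tag{8}$$

*For $j\le i$, with $\pi_l=\beta_l\cdots\beta_{i-1}$ and $\pi_i=1$, we have*

$$d_i=\pi_j(d_j+g_j)-\sum_{l=j}^i\nu_lg_l,\qquad\nu_l\ge\pi_l/2,\quad\nu_i\ge1, \tag{9}$$

$$\pi_j\|d_j\|\le2\|d_i\|,\qquad\sum_{l=j}^i\pi_l\|g_l\|\ge\tfrac16\|d_i\|\min\{1,\tau_{i+1}-\tau_j\}. \tag{10}$$

*Proof* We have $\sigma_{k+1}=\|g_{k+1}\|^2+\gamma_kg_{k+1}^Ty_k$ and

$$\|d_{k+1}\|^2=\|\beta_kd_k-\gamma_ky_k\|^2+\sigma_{k+1}+\gamma_kg_{k+1}^Ty_k.$$

These give the bounds on $\sigma_k$. Projection onto $d_k$ shows that $\|\beta_kd_k-\gamma_ky_k\|\ge\beta_kV_k$. Together with $V_{k+1}^2\ge\|d_{k+1}\|^2-2\omega\sigma_{k+1}$, this proves (8), and hence the first part of (10).

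Formula (9) follows by expanding (1), because $\pi_{l+1}\gamma_l\le\pi_l/2$. The second part of (10) is immediate if $\pi_l\|d_l\|\ge\|d_i\|/2$ for all $j\le l\le i$. Otherwise it follows by iterating $\|d_l\|\le\beta_{l-1}\|d_{l-1}\|+3\|g_l\|$. □

Note that $g_j^T(d_j+g_j)\le0$ in (9), and that $d_0+g_0=0$.

### 4.2 The Construction

We choose small absolute constants $\varepsilon,\chi,\theta_*,\zeta$, in this order. Implied constants, and those written $c,C$, may depend on the first three but not on $\zeta$. Constants written $c_*,C_*$ depend only on $\varepsilon$ and $\chi$. For $R\ge2$, put

$$\mu=1/R,\qquad B=\zeta^{-5}\eta^{-2}(1+\eta\log R),\qquad N=\lfloor\zeta^6R/B\rfloor,$$

and assume that $N\ge1$. In particular, $R\ge\zeta^{-11}$.

We work in a Hilbert space with a fixed unit vector $e$. The data have the form

$$x_k=a_k(Re+z_k),\quad f_k=\tfrac\mu2\|x_k\|^2+H_k,\quad g_k=\mu x_k+w_k,\quad w_k=\Gamma_kn_k,\quad\Gamma_k=\sqrt{H_k},$$

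where $z_k,n_k\perp e$ and $\|n_k\|=1$. Initially $a_0=1$, $z_0=0$ and $H_0=2\zeta^{-8}$. The vectors $x_k$ and $g_k$ lie in the span of $e,n_0,\dots,n_k$. Successive orthonormalization therefore presents them to the method as vectors of $\mathbb R^{N+2}$.

When the method has produced $d_k$, write $d_k=P_k-\mu U_kx_k$ with $P_k\perp e$. Put

$$t_k=\frac{P_k}{\|P_k\|},\quad u_k=\frac{-e^Td_k}{\|d_k\|},\quad\hat u_k=\frac{-e^Td_k}{V_k},\quad\ell_k=\|s_k\|,\quad X_k=R(1-a_k)=\sum_{i<k}u_i\ell_i.$$

Direct substitution gives $a_{k+1}=a_k(1-\mu U_k\alpha_k)$, $z_{k+1}-z_k=\alpha_kP_k/a_{k+1}$, and

$$P_{k+1}=\tilde\beta_kP_k+\gamma_kw_k-(1+\gamma_k)w_{k+1},\qquad\tilde\beta_k=\frac{\beta_k-\gamma_k\mu\alpha_k}{1-\mu U_k\alpha_k}. \tag{11}$$

Formula (9) with $j=0$ gives $U_k\ge1$. Hence $\beta_k\le\tilde\beta_k\le\beta_ka_k/a_{k+1}$.

The iterations are grouped into epochs $p\le k<p'$, by the following three rules.

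**Opening an epoch.** Let $N_r$ be the number of iterations in epoch $r$. Set $m_0=1$, and let $m_{r+1}=2m_r$ if $m_r\le N_r$ and $m_{r+1}=m_r/2$ otherwise. The radius of epoch $r$, starting at $p$, is

$$\rho=\Gamma_p/\zeta+\min\{Bm_r,\ \zeta H_p,\ \zeta R/\Gamma_p\}. \tag{12}$$

Once $d_p$ is known, put

$$q=\big(P_{p-1}+(\gamma_{p-1}/\tilde\beta_{p-1})w_{p-1}\big)/\|P_{p-1}\|,$$

with $0/0=0$. Let $v$ be the normalized component of $q$ orthogonal to $n_p$. For $p=0$, take any unit vector $v\perp e,n_0$. Then $P_p\in\operatorname{span}\{v,n_p\}$ and $v^TP_p\ge0$.

Choose a curve $\psi$ with

$$\psi(0)=n_p,\qquad\psi(\phi)^T\psi(\phi')=K(\phi-\phi'),\qquad K(\phi)=\exp(-\phi^2/2),$$

such that $\psi(\phi)-K(\phi)n_p$ is orthogonal to all vectors used so far. The translates of a Gaussian in $L^2(\mathbb R)$ provide a model, and the curve has unit speed. Put

$$n(\phi)=\frac{\psi(\phi)+\varepsilon\phi v}{\sqrt{1+\varepsilon^2\phi^2}},\qquad\phi_p=0,\qquad b_k=v^Tt_k.$$

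**The step.** Iteration $k$ is *light* if $b_i>10^{-3}$ for all $p\le i\le k$, and *heavy* otherwise. Set $\ell_k=\chi\rho\theta_k$ for a light iteration and $\ell_k=\rho\min\{1,\theta_k/\theta_*\}$ for a heavy one. Take $\alpha_k=\ell_k/\|d_k\|$ and

$$H_{k+1}=H_k-\mu x_{k+1}^Ts_k-\Delta_k,\qquad\Delta_k=\zeta^8\theta_k^2H_k. \tag{13}$$

Equivalently, $f_k-f_{k+1}=\Delta_k+\mu\ell_k^2/2$. The epoch ends as soon as its heavy steps have total length at least $\rho$.

**The new gradient.** A heavy iteration with $\theta_k\ge\theta_*$ is *sharp*; it necessarily ends the epoch. All other iterations are *regular*. We set

$$n_{k+1}=n(\phi_{k+1})\ \text{ if $k$ is regular},\qquad n_{k+1}=\theta_*^3(v+\lambda n_k)+n^\perp\ \text{ if $k$ is sharp}.$$

Here $n^\perp$ is orthogonal to all vectors used so far and makes $\|n_{k+1}\|=1$. The scalar $\phi_{k+1}>\phi_k$, or $\lambda$, is determined by $g_{k+1}^Td_k=0$.

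Iteration $k<N$ is carried out only if

$$\hat u_k\le2\zeta,\qquad X_k\le\zeta^2R. \tag{14}$$

Lemma 4.5 will show that this test never fails. By (11) and induction over the epochs, the construction has the following property.

**(P)** For $k\ge p$, the projections of $t_k$ and $n_k$ onto $\operatorname{span}\{v,n_0,\dots,n_p\}$ lie in $\operatorname{span}\{v,n_p\}$.

### 4.3 Geometry of the Iterates

Lemmas 4.2, 4.3 and 4.4(i) are proved by a simultaneous induction on the iterations. The proof of Lemma 4.2 uses the other two only for epochs that are already complete.

**Lemma 4.2** *While (14) holds, the construction is well defined and the hypotheses of Lemma 4.1 hold. Furthermore,*

$$\Gamma_k\ge\zeta^{-4},\quad H_k\lesssim\zeta^2R,\quad\rho\lesssim\zeta H_k,\quad\mu\rho\Gamma_k\lesssim\zeta,\quad u_k\gtrsim1/\Gamma_k, \tag{15}$$

$$g_k/\Gamma_k=n_k+O(\zeta),\quad d_k/\|d_k\|=t_k+O(\zeta),\quad z_{k+1}-z_k=(1+O(\zeta))\ell_kt_k, \tag{16}$$

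$$\tfrac12u_k\ell_k\le-\mu x_{k+1}^Ts_k\le2u_k\ell_k,\qquad|\Gamma_{k+1}/\Gamma_k-1|\lesssim\zeta\theta_k, \tag{17}$$

$$\|t_k-t_{k-1}\|\le5\theta_k,\qquad\|n_{k+1}-n_k\|\lesssim\theta_k. \tag{18}$$

*A regular iteration has $b_k\ge10^{-3}/2$, $\phi_{k+1}-\phi_k\asymp\theta_k$ and $\varepsilon\phi_{k+1}\le10^{-5}$. A heavy iteration has $|b_k|\le0.003$. The sum of the $\theta_k$ over an epoch is at most $C_*$, and it is at least $c_*$ if the epoch is complete. Consecutive radii differ by a factor of at most 3.*

*Proof* *Magnitudes.* The values $f_i$ decrease, so $a_k^2\le\mu^2\|x_k\|^2\le1+2\mu H_0$. Thus $\mu\|x_k\|=1+O(\zeta^2)$. By induction, $H_k\le H_0+2X_k\lesssim\zeta^2R$, and $H$ changes by a factor $1+O(\zeta)$ within an epoch.

In a complete epoch, the gain in (13) is $\gtrsim\rho/\Gamma_p\ge1/\zeta$, and the loss is $O(\zeta^8H_p)$. Hence $H$ increases over the epoch if $H_p\le2H_0$. It follows that $H_p\ge H_0$ for every epoch, so $\Gamma_k\ge\zeta^{-4}$. The statements about $\rho$ now follow from (12). The relations (16) follow from (14), and the first part of (18) follows from (11).

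By (9) with $j=0$, we have $-e^Td_k=\sum_l\nu_la_l$. Applying (10) from the start of the previous epoch gives $u_k\gtrsim1/\Gamma_k$. In the first epoch, we use $\|d_k\|\le\sum\nu_l\|g_l\|$ instead.

Property (P) and Lemma 4.4(i) with $j=0$ show that the projections of $z_k$ and $z_{k+1}$ onto the span of the vectors $t_i,n_i$ of the current epoch have length $O(\rho)$. Therefore

$$-\mu x_{k+1}^Ts_k=\ell_k\big[u_k(1+O(\zeta^2))+O(\mu\rho)\big].$$

Together with (15), this proves (17).

*Form of the direction.* We have $n_p^TP_p\le-\Gamma_p+O(\zeta)\|d_p\|$. In (11), the term $\gamma_kw_k$ cancels at most half of the existing multiple of $-w_k$. Using (10) to propagate the error, we obtain

$$t_k=b_kv-\sum_{l=p}^k\lambda_l\psi(\phi_l)+O(\zeta),\qquad\lambda_l\ge0. \tag{19}$$

Since $v^Tn(\phi)$ is nonnegative and increasing, (11) also gives $v^TP_k\le\tilde\beta_{k-1}v^TP_{k-1}$ for $k>p$.

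Now $|n_p^Tt_p|\le3\theta_p+O(\zeta)$, so $\|t_p-v\|\le5\theta_p+O(\zeta)$. With (18), this shows that a complete epoch has $\sum\theta_k\ge c_*$. It also shows that a regular heavy iteration has $|b_k-10^{-3}|\le10\theta_*$.

A sharp iteration is either the first heavy one, or satisfies $b_k\le(2+O(\zeta))b_{k-1}$ by (10). In both cases $b_k\le0.003$. By (11), it also satisfies $b_k\ge-1.6\cdot10^{-5}\theta_k$.

*Regular iterations.* Define

$$\Psi_k(\phi)=\sqrt{1+\varepsilon^2\phi^2}\;\frac{(\mu x_{k+1}+\Gamma_{k+1}n(\phi))^Td_k}{\Gamma_{k+1}\|d_k\|}.$$

By (15), (17) and the bounds on $\sigma_k$, we have $-4\theta_k\le\Psi_k(\phi_k)\le-\theta_k/2$. Since $K$ decreases on $[0,\infty)$, formula (19) gives

$$\varepsilon b_k-O(\zeta)\le\Psi_k'(\phi)\le2\qquad(\phi\ge\phi_k). \tag{20}$$

So the root $\phi_{k+1}$ exists, and $\theta_k/4\le\phi_{k+1}-\phi_k\le C_*\theta_k$.

Suppose that $\phi_{k+1}>\Phi:=10^{-5}/\varepsilon$. Each $\phi\in[0,\Phi]$ lies in an interval $[\phi_l,\phi_{l+1}]$ with $l\le k$, on which $\Psi_l\le0$. Hence

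$$-\psi(\phi)^TP_l\ge\varepsilon\phi\,v^TP_l-O(\zeta)\|P_l\|.$$

Let $\tilde\pi=\tilde\beta_l\cdots\tilde\beta_{k-1}$. The coefficients of the vectors $-\psi(\phi_i)$ in $P_k$ are at least half of those in $\tilde\pi P_l$, and $v^TP_k\le\tilde\pi v^TP_l$. Consequently, $-\psi(\phi)^Tt_k\ge\frac12\varepsilon\phi b_k-O(\zeta)$. Integration gives

$$\tfrac14\varepsilon b_k\Phi^2-O(\zeta)\le\Big\|\int_0^\Phi\psi(\phi)\,d\phi\Big\|\le(\sqrt{2\pi}\,\Phi)^{1/2}.$$

This is false for small $\varepsilon$. Hence $\phi_{k+1}\le\Phi$, which also bounds $\sum\theta_k$ over the epoch.

*Sharp iterations.* The equation for $\lambda$ gives $\lambda=(b_k+O(\zeta))/(-n_k^Tt_k)$, where $-n_k^Tt_k\ge\theta_k-O(\zeta)$. Thus

$$-2\cdot10^{-5}\le\lambda\le0.004/\theta_*,\qquad\|\theta_*^3(v+\lambda n_k)\|\le\theta_*^2. \tag{21}$$

The second part of (18) now follows for both kinds of iteration.

*The sign condition.* Put $w=w_{k+1}-w_k$. Then $w^Td_k/\|d_k\|=\sigma_k/\|d_k\|-\mu\ell_k\ge\Gamma_k\theta_k/2$, so $\|w\|\asymp\Gamma_k\theta_k$. By (2),

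$$2g_{k+1}^Ty_k=(H_{k+1}-H_k)+\|w\|^2+2\mu a_{k+1}z_{k+1}^Tw.$$

The term $\|w\|^2$ exceeds the loss $\Delta_k$ in (13). The last term is $O(\mu\rho\Gamma_k\theta_k)=O(\zeta\theta_k)$, whereas the gain in (13) is $\gtrsim\theta_k/\zeta$. Therefore $g_{k+1}^Ty_k\ge0$, and the method must obey (3). □

We fix $\chi$ so that the light steps of an epoch have total length at most $0.01\rho$. The heavy steps have total length less than $2\rho$. For a complete epoch, write $t=t_{p'-1}$ and $n'=n_{p'}$, and let $q',v'$ be the vectors that open the next epoch.

**Lemma 4.3** *Within an epoch,*

$$n_k^Tt_i\ge c(\tau_k-\tau_{i+1})-C\zeta,\qquad n_k^Tv\gtrsim\tau_k-\tau_p\qquad(p\le i<k\le p'), \tag{22}$$

$$-n_j^Tt_i\ge c_*(\tau_{i+1}-\tau_j)-C\zeta\qquad(p\le j\le i<p'). \tag{23}$$

*If the epoch is complete and $p\le i,j<p'$, then*

$$|n'^Tt_i|\le10^{-4},\quad n'^Tv\le10^{-4},\quad|n'^Tn_p|\le0.01\,n'^Tv,\quad|v'^Tv|\le0.01,\quad v'^Tt\ge0.86, \tag{24}$$

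$$-C\zeta\le-n_j^Tq'\le-n_j^Tt. \tag{25}$$

*For heavy $i$, we have $\|t_i-v'\|\le C_*\theta_*$ if the last iteration is regular, and $v'^Tt_i\ge-0.01$ if it is sharp.*

*Proof* When $n_k=n(\phi_k)$, the inequalities (22) follow from (20) and $\Psi_i(\phi_{i+1})=0$. After a sharp iteration, they follow from (21) and the case already proved, because $b_i\ge10^{-3}/2$ for $i<p'-1$. The case $i=k-1$ follows from (2) and (16).

All normals of the form $n(\phi_j)$ in the epoch have mutual inner products at least $c_*$, since $\phi_j\le\Phi$. Multiplying (9) by $-g_j^T$ and using (10) proves (23). Since $\nu_i\ge1$, the same calculation gives $-g_j^T(d_i+g_i/2)\ge0$, and (25) follows.

The first two bounds in (24) follow from (19), (21), (22) and $\varepsilon\phi\le10^{-5}$. For the third, write

$$n'=A\psi(\phi)+(n'^Tv)v+n^\perp,$$

where $\phi\ge\phi_l$ for all $l<p'$, and $n^\perp=0$ in the regular case. Apply (19) to $t$. Its coefficients satisfy $\sum\lambda_l\ge0.9$, and $K(\phi-\phi_l)\ge K(\phi)$. From $n'^Tt=O(\zeta)$, we get

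$$0.9\,|n'^Tn_p|=0.9\,|A|K(\phi)\le0.003\,n'^Tv+O(\zeta).$$

This suffices because $n'^Tv\gtrsim1$.

The vector $q'-(n'^Tq')n'$ lies within $\theta_{p'-1}/2+O(\zeta)$ of $t$, so its norm is at least $0.49$. This gives the last two bounds in (24), and the final assertion in the regular case. In the sharp case, $|n'^Tq'|\le2\theta_*^2$. Moreover, $q'$ has a representation (19), so $q'^Tt_i\ge-10^{-4}$ for heavy $i$. The assertion follows. □

The next lemma shows that every iterate lies on the correct side of every transverse tangent plane, up to a small error. For $j\le k$, define

$$Q(j,k)=\sum_{i=j}^{k-1}\theta_i(\tau_k-\tau_{i+1}),\qquad\text{so that}\qquad(\tau_k-\tau_j)^2=2Q(j,k)+\sum_{i=j}^{k-1}\theta_i^2. \tag{26}$$

Let $\rho(k)$ be the radius of the epoch containing $k$.

**Lemma 4.4** *(i) Let $p>0$ start an epoch, and let $j\le p$. Put $\rho^-=\rho(p-1)$, $Y=v^T(z_p-z_j)$ and $W=n_p^T(z_p-z_j)$. Then*

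$$|W|\le Y\le3\rho^-,\qquad|W|\le0.01\rho^-,\qquad Y\gtrsim\rho^-\min\{1,\tau_p-\tau_j\}.$$

*(ii) For all $j<k$,*

$$n_k^T(z_k-z_j)\ge\rho(k)\big(c\min\{1,Q(j,k)\}-C\zeta\big), \tag{27}$$

$$n_j^T(z_j-z_k)\ge\rho(j)\big(c\min\{1,\tau_k-\tau_j\}^2-C\zeta\big). \tag{28}$$

*Proof* (i) We pass from $p$ to $p'$, writing $Y',W'$ for the new quantities. If $j<p$, then by (P) the steps before $p$ contribute $(v'^Tv)Y+(v'^Tn_p)W$ to $Y'$. This has modulus at most $0.12\rho$. The light steps contribute at most $0.011\rho$ in modulus.

By Lemma 4.3, the heavy steps together contribute between $0.8\rho$ and $2.01\rho$ to $Y'$. Any final portion of them contributes at least $0.4$ times its length.

By (24), each step of the epoch contributes at most $10^{-4}$ times its length to $|W'|$, and the earlier steps contribute at most $0.001\rho$. These estimates give (i) at $p'$.

(ii) *Proof of (27).* Let $p<k\le p'$. If $j\ge p$, we sum (22), using $\ell_i\asymp\rho\theta_i$. If $j<p$, then (P) gives

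$$n_k^T(z_k-z_j)\ge c\rho Q(p,k)-C\zeta\rho+(n_k^Tv)Y+(n_k^Tn_p)W.$$

Note that $Q(j,k)=Q(j,p)+Q(p,k)+(\tau_p-\tau_j)(\tau_k-\tau_p)$, and that $Q(j,p)\ge1$ if $\tau_p-\tau_j\ge2$.

For $k=p'$, the last two terms of the displayed bound sum to at least $0.99(n'^Tv)Y\gtrsim\rho\min\{1,\tau_p-\tau_j\}$. This proves (27) at the boundaries of the epochs, and so it bounds $W$ from below. For $p<k<p'$, we combine that bound with $n_k^Tn_p\gtrsim1$ and $n_k^Tv\gtrsim\tau_k-\tau_p$.

*Proof of (28).* First, for all $k\ge p$,

$$|v^T(z_k-z_p)|\le0.03\rho,\qquad|n_p^T(z_k-z_p)|\le3\rho. \tag{29}$$

Indeed, the current epoch contributes at most $0.02\rho$ and $2.02\rho$, respectively. By (P), (24) and backward induction, the later epochs contribute at most $0.002\rho$ and $0.1\rho$.

Now let $p\le j<p'$. For $k\le p'$, summing (23) with $\ell_i\ge\chi\rho\theta_i$ gives

$$n_j^T(z_j-z_k)\ge\rho\big(c_*(\tau_k-\tau_j)^2-C\zeta\big). \tag{30}$$

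For $k\ge p'$, property (P) gives

$$n_j^T(z_j-z_k)=S-(n_j^Tv')Y^++(n_j^Tn')W^+, \tag{31}$$

where $S=n_j^T(z_j-z_{p'})$, $Y^+=v'^T(z_k-z_{p'})$ and $W^+=n'^T(z_{p'}-z_k)$. By (29), $|Y^+|\le0.09\rho$ and $|W^+|\le9\rho$. Put $A=-n_j^Tt$.

We prove (28) by backward induction on the epoch of $j$, together with the claim that (31) is at least $S/4-C\zeta\rho$. For $j=p$, this claim and (30) give $n_p^T(z_p-z_k)\ge c_*\rho$. There are three cases.

*Case 1: the epoch ends with a sharp iteration.* Then $S\ge\rho A-C\zeta\rho$, and $A\ge c_*\theta_*-C\zeta$ by (23). By (21) and (25), we have $|n_j^Tv'|\le2.1A+C_*\theta_*^2$ and $|n_j^Tn'|\le\theta_*^2$. Thus (31) is at least $S/2-C_*\theta_*^2\rho\ge S/4$. Since $S\gtrsim\rho$, this proves (28).

*Case 2: it ends with a regular iteration, and $k$ belongs to the next epoch.* All iterations $p'\le i<k$ are regular, so $Y^+\ge0$. We have $n_j^Tn'\ge c_*$ and $n'^Tq'\ge-C\zeta$, so (25) gives $-n_j^Tv'\ge-C\zeta$. Thus (31) is at least $S+c_*W^+-C\zeta\rho$. We conclude by applying (30) to both $S$ and $W^+$.

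*Case 3: it ends with a regular iteration, and $k$ is later.* By induction, $W^+\ge c_*\rho$. Also, $S\ge\rho A-C_*\theta_*\rho$. If $j$ is light, this holds because all heavy directions are within $C_*\theta_*$ of $t$. If $j$ is heavy, it holds because $A\le C_*\theta_*$. Since $|n_j^Tv'|\le A+C_*\theta_*$, the expression (31) is at least $S/2+c_*\rho-C_*\theta_*\rho$. This suffices for small $\theta_*$. □

### 4.4 Duration of the Construction

**Lemma 4.5** *Condition (14) holds for all $k\le N$.*

*Proof* Suppose that it holds before iteration $k$. The rule for $m_r$ gives $m_r\ge1$ and

$$m_{r+1}\le\frac{m_r+3N_r}2,\qquad\frac1{m_{r+1}}\le\frac1{2m_r}+\frac3{2N_r}.$$

Let $\Theta_r$ be the sum of the $\theta_i^2$ over epoch $r$. A complete epoch has $1/N_r\lesssim\Theta_r\lesssim1$. Therefore

$$\sum m_r\lesssim N,\qquad\sum1/m_r\lesssim1+\sum\Theta_r, \tag{32}$$

where the second bound holds over any consecutive complete epochs.

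*The bound on $X_k$.* By (13) and (17), $\sum_{i<k}\Delta_i\le H_0+2X_k$. Using $u_i\le2\zeta$, (12) and the Cauchy–Schwarz inequality, we find

$$X_k\lesssim\sum_{i<k}\theta_i\Gamma_i+BN\lesssim\zeta^{-4}\sqrt{N(H_0+2X_k)}+BN.$$

Hence $X_k\lesssim\zeta^{-8}N+BN\lesssim\zeta^3R$, which gives the second part of (14).

*The bound on $\hat u_k$.* The numbers $e^Tg_i=a_i\le1$ decrease, so $-e^Td_{i+1}\le\beta_i(-e^Td_i)+1$. With (8), this yields

$$\hat u_{i+1}\le\big(1-\tfrac12\eta\theta_{i+1}^2\big)\hat u_i+3\theta_{i+1}/\Gamma_{i+1}. \tag{33}$$

In particular, $\hat u$ grows by $O(\zeta^4)$ in one epoch. Also $\hat u_0=O(\zeta^4)$.

Suppose that $\hat u_k>\zeta$, and consider the longest run of iterations ending at $k$ on which $\hat u_i>\zeta$. Discard the first and last epochs that meet this run. All sums below are over the remaining epochs of the run. Write $H_{(r)},\Gamma_{(r)},\rho_{(r)}$ for the values at the start of epoch $r$, and $\Theta=\sum\Theta_r$. By (33),

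$$\hat u_k\le\zeta+C\zeta^4+C\sum1/\Gamma_{(r)}-\tfrac12\zeta\eta\Theta.$$

It is therefore enough to prove

$$\sum1/\Gamma_{(r)}\lesssim\zeta^2(1+\eta\Theta). \tag{34}$$

On the run, $u_i\ge\zeta/2$. Thus (13) and (17) give

$$\log\frac{H_{(r+1)}}{H_{(r)}}\ge c\zeta\frac{\rho_{(r)}}{H_{(r)}}-C\zeta^8\Theta_r. \tag{35}$$

Since $1\le H_{(r)}\le R$, it follows that $\sum\rho_{(r)}/H_{(r)}\lesssim\zeta^{-1}(\log R+\Theta)$. We divide the epochs according to the term that attains the minimum in (12).

(a) If it is $Bm_r$, the inequality of arithmetic and geometric means gives

$$\frac1{\Gamma_{(r)}}\le\frac{\zeta^2\eta}{m_r}+\frac{\rho_{(r)}}{\zeta^2\eta BH_{(r)}}.$$

By (32) and the identity $\zeta^3\eta B=\zeta^{-2}(\eta^{-1}+\log R)$, these epochs contribute $O(\zeta^2(1+\eta\Theta))$.

(b) If it is $\zeta R/\Gamma_{(r)}$, then $1/\Gamma_{(r)}\le Bm_r/(\zeta R)$. By (32), these epochs contribute $O(\zeta^5)$.

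(c) If it is $\zeta H_{(r)}$, then (35) shows that $1/\Gamma$ decreases over the epoch by at least $c\zeta^2/\Gamma_{(r)}$. Over any other epoch, it increases by at most $C\zeta^8/\Gamma_{(r)}$. By telescoping, these epochs contribute at most

$$C\zeta^{-2}\Big(\zeta^4+\zeta^8\sum_{\text{(a),(b)}}1/\Gamma_{(r)}\Big).$$

Adding the three contributions proves (34). □

### 4.5 The Objective Function

Let $\bar x_k=a_kz_k$ be the component of $x_k$ orthogonal to $e$.

**Lemma 4.6** *The triples $(\bar x_k,w_k,H_k)$, $0\le k\le N$, satisfy the hypotheses of Lemma 2.2 with an absolute constant $L_0\ge1$.*

*Proof* Since $H_k=\|w_k\|^2$, only (4) needs proof. For any $j,k$, Lemma 4.4(i) gives $n_k^Tz_k=O(\rho(k))$. Hence

$$n_k^T(\bar x_k-\bar x_j)=a_jn_k^T(z_k-z_j)+O(\zeta^2\rho(k)).$$

If $n_k^T(z_k-z_j)\gtrsim\rho(k)$, then $\rho(k)\gtrsim\Gamma_k/\zeta$ implies

$$D(j,k)\ge H_j+H_k\ge\tfrac12\|w_j-w_k\|^2.$$

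Now let $j<k$ and $\tau=\tau_k-\tau_j$. Choose a small $\delta$ and then a much smaller $\delta'$, both independent of $\zeta$. By (27) and (28), it remains to treat $D(k,j)$ when $\tau\le\delta$, and $D(j,k)$ when $Q(j,k)\le\delta'$.

In both cases $\tau\le2$, so only a bounded number of epochs is involved. We write $\Gamma,H,\rho$ for the values at $j$. By (17) and (18), $\|w_j-w_k\|\lesssim\Gamma\tau$ and $\|y_i\|\lesssim\Gamma\theta_i$. We use the identity

$$D(j,k)=f_j-f_k+g_k^T(x_k-x_j)-\tfrac\mu2\|x_k-x_j\|^2, \tag{36}$$

which holds for either order of the indices.

*Case 1: $D(k,j)$ with $\tau\le\delta$.* For $j\le l<k$, we have $g_j^Tg_l\ge H/2$. By (9) and (10),

$$-g_j^Ts_i\gtrsim\Gamma\rho\theta_i(\tau_{i+1}-\tau_j)\qquad(j\le i<k).$$

Hence (36) gives $D(k,j)\ge\big(c\Gamma\rho-C\zeta^8H-C\mu\rho^2\big)\tau^2\gtrsim H\tau^2$.

*Case 2: $D(j,k)$ with $Q(j,k)\le\delta'$.* We claim that

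$$g_k^Td_i\gtrsim\Gamma\|d_i\|(\tau_k-\tau_{i+1})\qquad(j\le i<k). \tag{37}$$

Expanding $g_k^Td_{k-1}=0$, with $\pi_l=\beta_l\cdots\beta_{k-2}$, gives

$$\pi_ig_k^Td_i=\sum_{l=i+1}^{k-1}\pi_l\,g_k^T(g_l+\gamma_{l-1}y_{l-1}).$$

If $\tau_k-\tau_{i+1}\le\delta$, each inner product on the right equals $\sigma_l+O(\delta H)\ge H/2$. Then (37) follows from (10).

This covers every $i$ unless $\tau>\delta$. In that case, let $\theta_m$ be the largest of $\theta_j,\dots,\theta_{k-1}$. By (26), $\tau-\theta_m\le2\delta'/\delta$, so $\theta_m\ge\delta/2$ and the indices $i\ge m$ are covered. For $i<m$, (16) and (18) give

$$\frac{g_k^Td_i}{\Gamma\|d_i\|}=n_{m+1}^Tt_{m-1}+O(\delta'/\delta+\zeta).$$

We have $n_{m+1}^Tt_{m-1}\ge c\theta_m-C\zeta$. This is (22) unless $m$ starts an epoch. If it does, the bound follows from (P), $n_{m+1}^Tv\gtrsim\theta_m$, $v^Tt_{m-1}\ge0.86$ and $n_m^Tt_{m-1}=O(\zeta)$. This proves (37).

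Finally, insert (37) and $f_i-f_{i+1}=\Delta_i+\mu\ell_i^2/2$ into (36). We obtain

$$D(j,k)\ge\sum_{i=j}^{k-1}\Delta_i+(c\Gamma\rho-C\mu\rho^2)Q(j,k)\gtrsim\zeta^8H\tau^2,$$

where the last step uses (26). Thus (4) holds with $L_0=C\zeta^{-8}$. □

*Proof of Theorem 2.1* The upper bound was proved in Sect. 3, and the lower bound $c\sqrt\kappa$ follows from Lemma 2.1.

For the remaining term, let $\eta>0$ and $R=(\kappa-1)/L_0$. If $R<2$ or $N=0$, this term is bounded by an absolute constant and there is nothing more to prove. Otherwise, apply Lemmas 4.6 and 2.2 in $e^\perp\subset\mathbb R^{N+2}$, and define

$$f(x)=\tfrac\mu2\|x\|^2+h\big(x-(e^Tx)e\big).$$

We have $0\le f^*\le f(0)=H_0$. Hence $f$ satisfies Assumption 2.1 with $L=L_0+\mu=\kappa\mu$ and $E=R/2+H_0$, and these numbers were fixed before the run.

The function $f$ interpolates all the data. Since $g_{k+1}^Td_k=0$, each $x_{k+1}$ is the unique minimizer of $f$ on its line. The method therefore generates exactly the constructed iterates. By Lemma 4.5,

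$$f_N-f^*\ge\tfrac12(1-\zeta^2)^2R-H_0>E/2.$$

The method was arbitrary, so $T(\kappa,\omega)\ge N+1>\zeta^{11}\eta^2R/(1+\eta\log R)$. Since $\zeta$ and $L_0$ are absolute constants, this completes the proof. □

## 5 Conclusions

We have determined the worst-case complexity of the class $\mathcal M(\omega)$ up to absolute constants, uniformly in $\kappa$ and $\omega$. Within this class, three terms are indeed more powerful than two. For fixed $\omega$, however, the gain appears only when the third term may reach half the size of the others. Sufficient descent is compatible with the best rate for every $\omega$.

The third term of the SSML-BFGS method, and of its modification in [5], vanishes at an exact step. No choice of their scaling parameters, truncations or restarts based on the data in Definition 2.1 can therefore improve on the order $\kappa/\log\kappa$. The same limit applies to any guarantee that covers all improved Wolfe steps of [4] and all values of $E$. Indeed, $|g_k^Ts_k|\le2\sqrt\kappa E$ by (7), so the first $N$ exact steps pass that test when $E$ is small.

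The constants in the lower bound are very small and its dimension grows with $\kappa$, so the theorem does not predict performance on test collections. It also does not cover randomized rules, rules that use Hessians or trial points of the line search, or rules that violate (3) when $g_{k+1}^Ty_k\ge0$. In particular, we have not determined the sharp order when $\beta_k$ may take arbitrary negative values.

## References

1. Perry, J.M.: A class of conjugate gradient algorithms with a two-step variable-metric memory. Discussion Paper 269, Northwestern University (1977)
2. Shanno, D.F.: On the convergence of a new conjugate gradient algorithm. SIAM J. Numer. Anal. **15**, 1247–1257 (1978)
3. Hager, W.W., Zhang, H.: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. **16**, 170–192 (2005)
4. Dai, Y.H., Kou, C.X.: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. **23**, 296–320 (2013)
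5. Kou, C.X., Dai, Y.H.: A modified self-scaling memoryless Broyden–Fletcher–Goldfarb–Shanno method for unconstrained optimization. J. Optim. Theory Appl. **165**, 209–224 (2015)
6. Crowder, H.P., Wolfe, P.: Linear convergence of the conjugate gradient method. IBM J. Res. Dev. **16**, 431–433 (1972)
7. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
8. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. Math. Program. (2025)
9. Ma, J., Zhang, J.: A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656 (2026)
10. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. **27**, 372–376 (1983)
11. Shi, B., Du, S.S., Jordan, M.I., Su, W.J.: Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program. **195**, 79–148 (2022)
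12. Drori, Y., Taylor, A.B.: Efficient first-order methods for convex minimization: a constructive approach. Math. Program. **184**, 183–220 (2020)
13. Nesterov, Y., Gasnikov, A., Guminov, S., Dvurechensky, P.: Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw. **36**, 773–810 (2021)
14. Karimi, S., Vavasis, S.: Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613 (2021)
15. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. **33**, 181–194 (1979)
17. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
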